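# Identifiability and Optimal Noise Rates for Thévenin Batteries with Unknown OCV under Step Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what one voltage record reveals about a Thévenin battery with $n$ RC branches and constant parameters. The current is piecewise constant, and neither the open-circuit voltage (OCV) map nor the initial state is known. For OCV maps of class $C^{4n}$, every current with at least two jumps determines all resistances, capacitances and polarization voltages, and the traversed OCV curve, with one exception: a constant current interrupted by a single rest. We then find the optimal worst-case error under voltage noise bounded by $\bar w\to0$. Near almost every parameter vector, it has order $\bar w^{1-\kappa/m}$ if the OCV has a bounded derivative of order $m>\kappa$, and order $\bar w\log^\kappa(1/\bar w)$ if the OCV is bounded and analytic and $\kappa<\infty$. The index $\kappa$ depends only on $n$ and the current. We compute it for every step current when $n=2$, and outside a null set of currents for all $n$. For instance, $J$ jumps between generic positive levels give $\kappa=\lceil 3n/J\rceil$. The error is linear in the noise exactly when the current has at least two rests or takes both signs.

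## I. INTRODUCTION

Battery management relies on equivalent-circuit models whose parameters must be re-identified as the cell ages. The terminal voltage mixes the response of the RC branches with the OCV, which is slow to calibrate and also changes with age. It is therefore useful to know which currents separate the two by themselves.

Khennoune, Tran, Dinh, Van Gorp and Moze [1] assign each unknown of a second-order model to a feature of the current. Jumps give the series resistance, and two rests give the four RC parameters without the OCV map. Their identification result is for noise-free data, and their robustness theorem takes the RC parameters and the OCV map as known. Other works give the OCV a finite parametrization. Paper [2] establishes local identifiability of a first-order model with a quintic OCV under constant current, and [3] fits a spline OCV together with a second-order model. Structural identifiability of the impedance alone is treated in [4]. Work [5] bounds prediction errors when both the impulse response and the OCV are known.

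These works leave open a question suggested by [1]: *if the OCV is an unknown smooth function, can jumps replace the two rests, and at what cost in accuracy?*

We answer it for step currents. Theorem 1 lists exactly the currents that identify every battery with a $C^{4n}$ OCV map, and shows that rests are unnecessary. Theorem 2 gives matching upper and lower bounds on the local worst-case error, for almost every parameter vector, in terms of an index $\kappa$. Theorems 3 and 4 compute this index by counting rests and jumps. For currents of one sign, the two rests of [1] turn out to be necessary and sufficient for an error linear in the noise, even if the OCV is analytic.

Several ideas are borrowed. Removing a smooth nuisance function through derivative jumps is the principle of regression kink designs [6]; see [7] for statistical rates for a kink. The two-point lower bound is standard in optimal recovery [8]. Our rank computations follow the tangent-space method of Terracini and Severi for secant varieties; see [9].

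*Notations.* The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|$. The constants $c,K>0$ do not depend on $\bar w$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants as $\bar w\to0$. The *order* of a real exponential polynomial $\sum_\lambda P_\lambda(r)e^{-\lambda r}$, with distinct real *rates* $\lambda$, is $\sum_\lambda(1+\deg P_\lambda)$. Unless it vanishes identically, it has fewer real zeros than its order, counting multiplicity [10, Part V].

## II. SYSTEM DESCRIPTION AND ANALYSIS

### A. Battery Model

On $[0,T]$, consider

$$
\dot x_i=-a_ix_i+a_iR_iu,\qquad y=f(q)-v_\eta+w,\qquad v_\eta:=R_su+\sum_{i=1}^nx_i. \tag{1}
$$

Here $u$ is the known current, $q(t):=\int_0^tu$ is the charge drawn, and $a_i=1/(R_iC_i)$. The voltage $y$ is recorded at all times, with noise $|w(t)|\le\bar w$. The unknowns are the function $f$ and

$$
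\eta:=(R_s,a,R,x(0))\in\Theta:=\{R_s>0,\ 0<a_1<\dots<a_n,\ R_i>0\}\subset\mathbb R^{3n+1}.
$$

The function $f$ is the OCV as a function of charge on $\mathcal Q:=q([0,T])$, and satisfies $f'<0$. The model of [1] has $n=2$ and $f(r)=p(z_0-r/Q)$, with OCV map $p$, initial state of charge $z_0$ and capacity $Q$. If $p$ is known, $f$ determines $z_0$ and $Q$. The following assumption holds throughout.

**Assumption 1.** There are times $0=t_0<\dots<t_{J+1}=T$ such that $u=u_j$ on the *stage* from $t_j$ to $t_{j+1}$, with $u_j\ne u_{j-1}$ and $u\not\equiv0$.

We set $q_j:=q(t_j)$. A stage is a *rest* if $u_j=0$ and is *loaded* otherwise. A *junction* is a pair of loaded stages that are adjacent or separated by one rest.

### B. OCV-Free Features of Current Profile

On a loaded stage $j$, any signal $e$ can be written as $e=G_j\circ q$. For $k\ge0$, let $\Lambda_ke$ be the vector of the following linear measurements.

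- (a) *Jumps:* $e(t_j^+)-e(t_j^-)$ for $j=1,\dots,J$.
- (b) *Rests:* $e(s_l)-e(s_0)$, at fixed distinct times $s_0,\dots,s_{2n}$ inside each rest.
- (c) *Kinks:* $(G_j-G_i)^{(l)}(q_j)$ for $1\le l\le k$, at each junction $i<j$ with $u_iu_j>0$.
- (d) *Reversals:* the values of $G_j-G_i$ at $4n+1$ fixed distinct charges visited by both stages, at each junction with $u_iu_j<0$.

We have $\Lambda_k(F\circ q)=0$ for every $F\in C^k(\mathcal Q)$. Hence, if $f\in C^k$, a noise-free record reveals

$$
\Psi_k(\eta):=\Lambda_kv_\eta=-\Lambda_ky .
$$

The *index* $\kappa$ of the current is the least $k$ such that the Jacobian $D\Psi_k$ is injective at some point of $\Theta$, with $\kappa=\infty$ if there is no such $k$. If $\kappa<\infty$, then $D\Psi_\kappa$ is injective almost everywhere, since $\Psi_\kappa$ is analytic.

## III. IDENTIFICATION WITHOUT THE OCV MAP

### A. Exact Identification

Call $u$ *exceptional* if its sequence of levels is

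$$
(I),\qquad (I,I')\ \text{ with } II'\ge0,\qquad\text{or}\qquad (I,0,I).
$$

**Lemma 1.** Let $\dot\xi=A\xi+Bu$ and $e=C\xi+Du$, where $A\in\mathbb R^{2n\times2n}$ has real negative eigenvalues. Let $H(s):=\int_0^sCe^{A\tau}B\,d\tau$. Suppose that either

1. $u$ is not exceptional and $\Lambda_{4n}e=0$, or
2. $u$ takes both signs or has at least two rests, and $\Lambda_0e=0$.

Then $D=0$, $H\equiv0$ and $Ce^{At}\xi(0)\equiv0$.

*Proof.* There is a jump, so (a) gives $D=0$ and $e$ is continuous. Let $e_j$ be the analytic continuation to $\mathbb R$ of $e$ from stage $j$, and continue $G_j$ likewise. Then $e_j$ is $u_jH(\infty)$ plus a decaying exponential polynomial of order at most $2n$, and

$$
e_j(t_j+s)-e_{j-1}(t_j+s)=(u_j-u_{j-1})H(s),\qquad s\in\mathbb R. \tag{2}
$$

It suffices to show that $H\equiv0$ and that some $e_j$ is constant. Indeed, all $e_j$ then coincide and decay, so they vanish, and $e_0=Ce^{At}\xi(0)$.

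On a rest, $e_j-e_j(s_0)$ has order at most $2n+1$, and it has $2n+1$ zeros by (b). So $e_j$ is constant, and it is zero because it decays.

*Both signs.* Take a junction with $u_iu_j<0$. The function $G_j-G_i$ has order at most $4n+1$, so it vanishes by (d). The nonzero rates of $G_i$ and $G_j$ have opposite signs, so both functions are constant. Thus $e$ is constant from stage $i$ to stage $j$, and (2) gives $H\equiv0$.

*Two rests and one sign.* For rests $i<j$, summing (2) gives

$$
0=e_j(t)-e_i(t)=\int_{t_{i+1}}^{t_j}H'(t-\tau)u(\tau)\,d\tau .
$$

Suppose that $bt^de^{-at}$, $b\neq0$, is the term of highest degree with rate $a$ in $H'$. The coefficient of $t^de^{-at}$ on the right is then $b\int e^{a\tau}u(\tau)\,d\tau\ne0$, a contradiction. Hence $H\equiv0$. This proves case 2.

*A functional equation.* In case 1, consider a junction with $u_iu_j>0$. By continuity and (c), $G_j-G_i$ has a zero of multiplicity at least $4n+1$, so it vanishes. Junctions with $u_iu_j<0$ were treated above. All $G_j$ are therefore one exponential polynomial $G$. The identity $e_j(t_j+s)=G(q_j+u_js)$ holds on rests too, by continuity. So (2) becomes

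$$
H(s)=\frac{G(q_j+u_js)-G(q_j+u_{j-1}s)}{u_j-u_{j-1}},\qquad j=1,\dots,J. \tag{3}
$$

If $G$ is constant, we are done. We assume that it is not, and show that $u$ is exceptional.

*Two levels only.* Every nonzero rate of $G$ has the sign of every nonzero level. By symmetry, take these signs positive. Let $\lambda_-\le\lambda_+$ be the extreme nonzero rates of $G$, and let $0\le\alpha<\beta$ be the two levels at a jump.

By (3), the largest rate of $H$ is $\beta\lambda_+$. Its smallest nonzero rate is $\alpha\lambda_-$ if $\alpha>0$, and $\beta\lambda_-$ if $\alpha=0$. These terms cannot cancel, since each occurs in only one term of the numerator. Thus $H$ and $G$ determine $(\alpha,\beta)$, and the current alternates between these two levels.

*No charge between jumps.* For $1\le j<J$, let $S(r):=G(q_{j+1}+r)-G(q_j+r)$. Comparing (3) at $j$ and $j+1$ gives $S(r)=S(\alpha r/\beta)$, so $S$ is constant by iteration. If $q_{j+1}\ne q_j$, then $G'$ is periodic. This is impossible, since $G'\not\equiv0$ tends to zero at $+\infty$. Hence every inner stage is a rest. So either $J=1$ with no sign change, or the levels are $(I,0,I)$. ∎

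**Lemma 2.** If $u$ is not exceptional, then $\Psi_{4n}$ is an injective immersion on $\Theta$. If $u$ takes both signs or has at least two rests, so is $\Psi_0$.

*Proof.* If $\eta$ and $\tilde\eta$ have the same image, apply Lemma 1 to $v_\eta-v_{\tilde\eta}$. The series resistances agree. The step responses $\sum_iR_i(1-e^{-a_is})$ agree, which gives $(a,R)=(\tilde a,\tilde R)$. The free responses then give $x(0)=\tilde x(0)$.

The derivative of $v_\eta$ in a direction $\delta\eta$ is also an output as in Lemma 1, with states $(x_i,\delta x_i)$. It has $D=\delta R_s$ and

$$
H(s)=\sum_i\big[\delta R_i(1-e^{-a_is})+R_i\,\delta a_i\,se^{-a_is}\big].
$$

For $\delta\eta$ in the kernel of the Jacobian, Lemma 1 gives $\delta R_s=0$ and $\delta R=\delta a=0$, and then $\delta x(0)=0$. ∎

**Theorem 1.** Let $w=0$. The record $y$ determines $(\eta,f)$, for all batteries (1) with $f\in C^{4n}(\mathcal Q)$, if and only if $u$ is not exceptional. For exceptional currents, uniqueness fails even among entire functions $f$.

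*Proof.* *Sufficiency.* The record gives $\Psi_{4n}(\eta)$, hence $\eta$ by Lemma 2, and then $f\circ q=y+v_\eta$.

*Necessity.* It suffices to find $\eta\ne\tilde\eta$ with $v_\eta-v_{\tilde\eta}=F\circ q$ and $F$ entire. We then take $\tilde f$ linear with a large negative slope, and $f=\tilde f+F$.

For the levels $(I)$, $(0,I)$, $(I,0)$ and $(I,0,I)$, let $t_*$ lie in the rest, or be arbitrary if there is none. Increase $R_1$ by $\epsilon$, keeping $a_1$ and $x_1(t_*)$ fixed. This gives

$$
F(r)=\epsilon I\big(1-e^{-a_1(r-q(t_*))/I}\big). \tag{4}
$$

For $(I,I')$ with $II'>0$, take $\lambda$ with $\lambda I>0$. Let the batteries differ in one branch, of common resistance $R$. In the first, this branch has rate $\lambda I$ and voltage $RI'$ at $t_1$. In the second, it has rate $\lambda I'$ and voltage $RI$ at $t_1$. On both stages, the difference is $F\circ q$ with $F(r)=R(I'-I)e^{-\lambda(r-q_1)}$. ∎

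### B. Optimal Robustness

Fix $L>0$. For an integer $m\ge1$, let $\mathcal F_m$ consist of the $f\in C^m(\mathcal Q)$ with $f'<0$ and $\|f^{(m)}\|\le L$. We use $m=\infty$ for the *analytic* class: $f'<0$ on $\mathcal Q$, and $f$ is holomorphic with $|f|\le L$ on a fixed bounded complex neighborhood $\Omega$ of $\mathcal Q$. For compact $\mathcal K\subset\Theta$, the optimal worst-case error is

$$
\mathcal E(\mathcal K):=\inf_{\hat\eta}\ \sup\big\{|\hat\eta(y)-\eta|:\ \eta\in\mathcal K,\ f\in\mathcal F_m,\ \|w\|\le\bar w\big\},
$$

where the infimum is over all estimators. An estimator is *consistent* if it returns some $\hat\eta\in\mathcal K$ that, with some $\hat f\in\mathcal F_m$, reproduces $y$ within $\bar w$. Define

$$
\varepsilon_k:=\bar w^{1-k/m}\quad(m<\infty),\qquad\varepsilon_k:=\bar w\log^k(1/\bar w)\quad(m=\infty).
$$

**Lemma 3.** Let $k<m$. If $(\eta,f)$ and $(\tilde\eta,\tilde f)$ in $\mathcal K\times\mathcal F_m$ can produce the same record, then, uniformly as $\bar w\to0$,

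$$
|\Psi_k(\eta)-\Psi_k(\tilde\eta)|\le K\varepsilon_k+o(1)\,|\eta-\tilde\eta|.
$$

*Proof.* Let $e:=v_\eta-v_{\tilde\eta}$ and $F:=f-\tilde f$, so that $\|e-F\circ q\|\le2\bar w$. The measurements (a), (b) and (d) compare values at equal charge, so they are at most $4\bar w$ in modulus. It remains to bound (c).

*Finite $m$.* On an interval of length at least $h$, the Landau–Kolmogorov inequality [11, Ch. 2] reads

$$
\|g^{(l)}\|\le K\big(h^{-l}\|g\|+h^{m-l}\|g^{(m)}\|\big),\qquad 0\le l\le m.
$$

Apply it to $g=G_j-F$ on each loaded stage, with $h=\bar w^{1/m}$. Since $F^{(l)}$ is continuous, each kink of order $l$ is at most $K\varepsilon_l$.

*Analytic case.* We use a Gaussian cutoff, as in the FBI transform [12]. Put the junction at $r=0$, call its two sides $G_-$ and $G_+$, and set $\Delta:=G_+-G_-$ and $U:=F-G_-$. For a small fixed $\sigma\le1/2$, the function $U$ is holomorphic and uniformly bounded on $[-\sigma,\sigma]+\mathrm i[0,\sigma]$, and

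$$
|U-\mathbf 1_{r>0}\Delta|\le2\bar w\quad\text{on }[-\sigma,\sigma]\setminus\{0\}. \tag{5}
$$

For $\chi\in C_c^\infty(1,2)$, the Schwartz function $\zeta(s)=\int\chi(\omega)e^{\mathrm i\omega s}d\omega$ satisfies

$$
\int_0^\infty\frac{s^l}{l!}\zeta(s)\,ds=\int\chi(\omega)(-\mathrm i\omega)^{-l-1}d\omega .
$$

The powers of $\omega$ are independent. We can therefore choose complex-valued $\zeta_0,\dots,\zeta_k$ of this form whose moments for $l=0,\dots,k$ form the identity matrix. Let

$$
Z_j(r):=N\zeta_j(Nr)e^{-Nr^2},\qquad N:=2\sigma^{-2}\log(1/\bar w).
$$

On the three non-real sides of the rectangle, $|e^{\mathrm iN\omega r-Nr^2}|\le e^{-N\sigma^2}$ for $\omega\ge1$. Cauchy's theorem gives $|\int_{-\sigma}^\sigma UZ_j|\le KN\bar w^2$. The $Z_j$ are bounded in $L^1$, so (5) yields $|\int_0^\sigma\Delta Z_j|\le K\bar w$. By Taylor's formula,

$$
\int_0^\sigma\Delta Z_j=\sum_{l=0}^kb_{jl}N^{-l}\Delta^{(l)}(0)+O\big(N^{-k-1}|\eta-\tilde\eta|\big),
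$$

where $(b_{jl})$ tends to the identity by dominated convergence. Hence $|\Delta^{(l)}(0)|\le K(\bar wN^k+|\eta-\tilde\eta|/N)$ for $l\le k$. ∎

**Theorem 2.** Let $1\le m\le\infty$ and $\bar w\to0$.

1. For every closed ball $\mathcal B\subset\Theta$ and every integer $0\le k\le\min\{\kappa,m\}$, we have $\mathcal E(\mathcal B)\ge c\,\varepsilon_k$. In particular, the error does not tend to zero if $m$ is finite and $m\le\kappa$.
2. If $\kappa<m$, then for almost every $\eta_*\in\Theta$ and every sufficiently small closed ball $\mathcal B$ centered at $\eta_*$,
$$
\mathcal E(\mathcal B)\asymp\varepsilon_\kappa .
$$
3. Let $\mathcal K\subset\Theta$ be any compact set. If $u$ is not exceptional and $m>4n$, every consistent estimator has error $O(\varepsilon_{4n})$ uniformly on $\mathcal K$, and $O(\varepsilon_\kappa)$ at almost every $\eta\in\mathcal K$. If $u$ takes both signs or has at least two rests, the error is $O(\bar w)$ uniformly on $\mathcal K$, for every $m$.

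*Proof.* *Upper bounds.* Suppose that $|\eta-\tilde\eta|\le K|\Psi_k(\eta)-\Psi_k(\tilde\eta)|$ on a compact set, with $k<m$. Lemma 3 then bounds the error of every consistent estimator on that set by $K\varepsilon_k$.

This inequality holds with $k=\kappa$ near each point where $D\Psi_\kappa$ is injective, which gives the upper bound in part 2. For an injective immersion it holds on every compact set, so Lemma 2 gives the uniform bounds in part 3. These bounds bring $\hat\eta$ close to $\eta$, after which the local inequality gives $O(\varepsilon_\kappa)$.

*Two-point reduction.* It remains to prove part 1. It suffices to find two batteries with parameters in $\mathcal B$ at distance $\delta=c\,\varepsilon_k$ whose noise-free voltages differ by at most $2\bar w$. The mean of these voltages is a possible record for both, so $\mathcal E(\mathcal B)\ge\delta/2$. For $k=0$, perturb $R_s$.

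*Hidden directions.* Let $k\ge1$. Then $\kappa\ge1$, so $u$ has one sign by Lemma 2, and $D\Psi_{k-1}$ is nowhere injective. Choose an interior point $\tilde\eta$ of $\mathcal B$ where its rank is maximal. By the constant rank theorem, for every small $\delta$ there is $\eta\in\mathcal B$ with $|\eta-\tilde\eta|=\delta$ and $\Psi_{k-1}(\eta)=\Psi_{k-1}(\tilde\eta)$.

The signal $v_\eta-v_{\tilde\eta}$ is continuous by (a) and constant on rests by (b). As $q$ is monotone, it equals $G\circ q$, and $G\in C^{k-1}(\mathcal Q)$ by (c). On each stage, the derivatives of $G$ up to order $k$ are $O(\delta)$. In particular, $G^{(k-1)}$ is $K\delta$-Lipschitz.

Fix $\tilde f\in\mathcal F_m$ satisfying the class bound with $L/2$ in place of $L$. We need $F$ with $\|F-G\|\le2\bar w$ and $\tilde f+F\in\mathcal F_m$.

*Finite $m$.* Extend $G$ beyond $\mathcal Q$ by its Taylor polynomials of degree $k-1$. Let $F$ be its convolution, at scale $h=\bar w^{1/m}$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k-1$ vanish. On $\mathcal Q$,

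$$
\|F-G\|\le K\delta h^k=Kc\bar w,\qquad\|F^{(m)}\|\le K\delta h^{k-m}=Kc,\qquad\|F'\|\le K\delta .
$$

A small $c$ meets both requirements.

*Analytic case.* By Jackson's theorem [11, Ch. 7], for $N>k$ there is a polynomial $F$ of degree at most $N$ with $\|F-G\|\le K\delta N^{-k}$. By Bernstein's growth inequality, $\sup_\Omega|F|\le\rho^N\sup_{\mathcal Q}|F|\le K\delta\rho^N$, where $\rho>1$ depends only on $\Omega$ and $\mathcal Q$. Take $N=\lfloor\log(1/\bar w)/(2\log\rho)\rfloor$. Then $\|F-G\|\le Kc\bar w$, while $F\to0$ uniformly on $\Omega$ and hence $F'\to0$ on $\mathcal Q$. Again a small $c$ suffices. ∎

**Remark 1.** A consistent estimator also recovers the OCV curve, since $\|\hat f-f\|\le2\bar w+K|\hat\eta-\eta|$ on $\mathcal Q$.

### C. Value of the Index

Let $M$ be the number of jumps between two nonzero levels. A fraction with denominator zero is read as $\infty$.

**Theorem 3.** If $u$ takes both signs or has at least two rests, then $\kappa=0$. Otherwise:

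1. If $u$ has one rest, lying between two different levels, then $\kappa=\lceil(n+1)/(M+1)\rceil$.
2. If $u$ has one rest, lying at an end of the record or between equal levels, then $\kappa=\lceil n/M\rceil$.
3. If $u$ has no rest, then $\kappa\ge\lceil3n/J\rceil$. Equality holds for all currents with $J\le1$. For $J\ge2$, it holds for every choice of jump times and almost every choice of levels.

Consequently, on any closed ball and for any $m$, $\mathcal E=O(\bar w)$ if and only if $u$ takes both signs or has at least two rests.

The proof uses the following fact.

**(W)** Let $\gamma$ be an analytic curve in $\mathbb R^d$ with linearly independent components, and let $V$ be a subspace with $\dim V\le d-l$. Then $\gamma(a),\dots,\gamma^{(l-1)}(a)$ are independent modulo $V$ for all $a$ outside a discrete set.

To see this, apply $l$ independent functionals that vanish on $V$. The resulting analytic functions are independent, so their Wronskian is not identically zero.

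*Proof of Theorem 3.* The first claim is Lemma 2. The last follows from Theorem 2, since parts 1–3 give $\kappa\ge1$. By symmetry, take $u\ge0$.

*Kinks.* On stage $j$, we have $x_i^{(l)}=(-a_i)^l(x_i-R_iu_j)$ for $l\ge1$. At a jump between nonzero levels, the kink of order $l$ of $v_\eta$ is therefore a nonzero constant times

$$
Y_{jl}:=\sum_ia_i^l\big(x_i(t_j)-\mu_{jl}R_i\big),\qquad\mu_{jl}:=\frac{u_j^{1-l}-u_{j-1}^{1-l}}{u_j^{-l}-u_{j-1}^{-l}}. \tag{6}
$$

If $\alpha,\beta$ are the two levels, in either order, then $\mu_{jl}=\alpha-\alpha\big/\sum_{i=0}^{l-1}(\beta/\alpha)^i$. So $\mu_{jl}$ is analytic in the positive levels, and

$$
0=\mu_{j1}<\mu_{j2}<\dots<\min\{u_{j-1},u_j\}. \tag{7}
$$

*One rest.* Let stage $b$ be the rest. Write $x_i(t)=\xi_ie^{-a_i(t-t_b)}+R_ih_{a_i}(t)$, where $\dot h_a=a(u-h_a)$ and $h_a(t_b)=0$. In the coordinates $(R_s,a,\xi,R)$, the measurements (a) and (b) do not depend on $R$. When all $\xi_i\ne0$, their Jacobian in $(R_s,a,\xi)$ is injective, by the zero count on rests in Lemma 1.

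Thus $D\Psi_k$ is injective somewhere if and only if the kink vectors of $h_{a_1},\dots,h_{a_n}$ can be made independent. Equivalently, the kinks of $h_a$, as functions of $a$, must span a space of dimension at least $n$.

The $M$ jumps between nonzero levels contribute $a^l(h_a(t_j)-\mu_{jl})$. After the rest, $h_a(t_j)$ is a combination of a constant and the exponentials $e^{-a(t_j-t_i)}$, $b<i<j$, with coefficient $-u_{b+1}\ne0$ for $i=b+1$. Before the rest, it is a combination of a constant and the $e^{a(t_i-t_j)}$, $j<i\le b$, with coefficient $-u_{b-1}\ne0$ for $i=b$.

In any nontrivial combination of these $Mk$ functions, the participating jump farthest from the rest on one side carries an exponential that occurs nowhere else. So they are independent modulo polynomials.

A junction across the rest contributes $\pm a^l(u_{b+1}^{1-l}-u_{b-1}^{1-l})$, which is nonzero exactly when $l\ge2$ and $u_{b+1}\ne u_{b-1}$. For $k\ge1$, the dimension is thus $Mk+k-1$ in part 1 and $Mk$ in part 2. For $k=0$ it is zero. Both formulas follow.

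*No rest.* For $J=0$ there are no measurements. For $J\ge1$, the measurements (a) give $R_s$ and nothing else. So we need the $Jk$ functions $Y_{jl}$ to have Jacobian rank $3n$ in $(a,R,x(0))$, which requires $Jk\ge3n$. Conversely, let $Jk\ge3n$. By analyticity, it suffices to attain rank $3n$ at one real point, with no sign or ordering constraints.

*One jump.* Put $\xi_i=x_i(t_1)$ and $\mu_l=\mu_{1l}$, and use the rows $l=1,\dots,3n$. Up to sign and a factor $a_i$, the three columns of branch $i$ are $a_i^l\big(1,\ \mu_l,\ l(\xi_i-\mu_lR_i)\big)$. In the Laplace expansion of the determinant, the monomial $\prod_ia_i^{9i-3}$ arises only by giving branch $i$ the rows $3i-2,3i-1,3i$. Its coefficient is a product of $3\times3$ determinants.

If one of these vanished for all $(\xi_i,R_i)$, both $l$ and $l\mu_l$ would lie in the span of $1$ and $\mu_l$ on these three rows. Then $\mu_l$ would be affine in $l$, and nonconstant by (7). So $l^2$ would be affine on three points, which is false. The determinant is therefore not identically zero.

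*Several jumps.* The minors are also analytic in the positive levels, so it suffices to attain rank $3n$ in a limit. Let $b:=\lfloor J/2\rfloor$, fix $u_b=1$, and send all other levels to zero. Every $\mu_{jl}$ tends to zero by (7), and (6) becomes

$$
\sum_i\alpha_ia_i^le^{-a_it_j}\quad(j\le b),\qquad\sum_i\beta_ia_i^le^{-a_it_j}\quad(j>b).
$$

Here $\alpha_i=x_i(0)$ and $\beta_i=\alpha_i+R_i(e^{a_it_{b+1}}-e^{a_it_b})$, so $(a,\alpha,\beta)$ are coordinates for $a_i>0$.

Each group has at least $Jk/3\ge n$ rows. With $\nu:=\min\{n,bk-n\}$, select $n+\nu$ rows from the first group and $2n-\nu$ from the second. Let $\gamma_1(a)$ and $\gamma_2(a)$ list the corresponding functions $a^le^{-at_j}$. Set $(\alpha_i,\beta_i)=(1,0)$ for $i\le\nu$ and $(0,1)$ for $i>\nu$. The Jacobian is then block diagonal, with square blocks

$$
[\gamma_1(a_1),\dots,\gamma_1(a_n),\gamma_1'(a_1),\dots,\gamma_1'(a_\nu)],\qquad[\gamma_2(a_1),\dots,\gamma_2(a_n),\gamma_2'(a_{\nu+1}),\dots,\gamma_2'(a_n)].
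$$

Choosing $a_1,\dots,a_n$ successively by (W) makes both blocks invertible. ∎

### D. Second-Order Batteries

For the model of [1], the null set in Theorem 3 can be described exactly. Call $u$ a *geometric staircase* if its inner stages $1,\dots,J-1$ have equal durations and levels in geometric progression.

**Theorem 4.** Let $n=2$, and let $u$ have one sign and no rest. Then $\kappa=\lceil6/J\rceil$, unless $J\ge6$ and $u$ is a geometric staircase, in which case $\kappa=2$.

*Proof.* By Theorem 3, we may take $u>0$ and $J\ge2$. Let $Jk\ge6$, and write (6) as

$$
Y=\sum_{i=1}^2\big[x_i(0)\varphi(a_i)+R_i\psi(a_i)\big].
$$

The components $\varphi_{jl}=a^le^{-at_j}$ are independent. Let $P(a):=\operatorname{span}(\varphi,\psi)$ and $O(a):=\operatorname{span}(\varphi,\psi,\varphi',\psi')$, on an interval where both dimensions are constant. The Jacobian has range $P(a_1)+P(a_2)+\operatorname{span}(o_1,o_2)$. Varying $(x_i(0),R_i)$ over $\mathbb R^2$ makes $o_i\in O(a_i)$ arbitrary modulo $P(a_i)$.

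Call the family *conical* if, on some interval, $\psi+\xi(a)\varphi=\rho(a)z$ for scalar functions $\xi,\rho$ and a fixed vector $z$, possibly zero. This includes the case $\dim P=1$ and the case where the planes $P(a)$ share a line.

*Non-conical families have rank six.* We have $\dim P=2$. Also $\dim O\ge3$, since otherwise $P$ would be constant.

If $\dim O=3$, there is locally an analytic nonzero $\gamma(a)\in P(a)$ with $\gamma'(a)\in P(a)$. Its direction is not constant. On a subinterval, therefore, $P=\operatorname{span}(\gamma,\gamma')$ and $O=\operatorname{span}(\gamma,\gamma',\gamma'')$. The components of $\gamma$ are independent because $\varphi\in P$. By (W), $\dim(O(a_1)+O(a_2))=6$ for generic pairs.

Suppose that $\dim O=4$. Planes that pairwise intersect nontrivially either share a line or lie in one three-dimensional space, and both are excluded. So $V:=P(a_1)+P(a_2)$ generically has dimension four. By (W), $\varphi(a_1)$ and $\varphi'(a_1)$ are generically independent modulo $O(a_2)$, and likewise with the indices exchanged. Hence neither $O(a_i)$ equals $V$, and their sum has dimension at least six. We can thus choose $o_1,o_2$ independent modulo $V$.

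*Conical families.* In this case, there are solutions $X_a$ of $\dot X=a(u-X)$ with

$$
a^l\big(X_a(t_j)-\mu_{jl}\big)=\rho(a)z_{jl}.
$$

With $E_j:=e^{-a(t_{j+1}-t_j)}$, they satisfy

$$
X_a(t_{j+1})-u_j=E_j\big(X_a(t_j)-u_j\big). \tag{8}
$$

Suppose that $k\ge2$. Then $0\ne\mu_{12}=\rho(a)(z_{11}/a-z_{12}/a^2)$, so $\rho$ and all $X_a(t_j)$ are rational in $a$. By (8), $X_a(t_1)\equiv u_1$. This gives $au_1=\rho z_{11}$ and $a^2(u_1-\mu_{12})=\rho z_{12}$, which contradict each other by (7). Hence the rank is six whenever $k\ge2$.

Suppose that $k=1$, so that $J\ge6$, and write $z_j:=z_{j1}$. By (8), $\rho\ne0$ and

$$
\frac a{\rho(a)}=\frac{z_j}{u_j}+\frac{z_{j+1}-z_j}{u_j(1-E_j)},\qquad j=1,\dots,J-1.
$$

The right-hand sides agree as meromorphic functions of $a$. Their limits at $-\infty$ and $+\infty$ show that $\alpha:=z_j/u_j$ and $\beta:=z_{j+1}/u_j$ do not depend on $j$. They are not both zero, and $\alpha u_{j+1}=\beta u_j$ for $j\le J-2$. So the inner levels are geometric, and $\alpha\ne\beta$. It follows that all $E_j$ agree, and $u$ is a geometric staircase.

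*Staircases lose rank.* Consider a staircase with ratio $\theta$ and stage duration $\tau$. If $e^{-a_i\tau}\ne\theta$, then $a_ix_i(t_j)=b_ie^{-a_i\tau j}+d_i\theta^j$, with $b_i,d_i$ smooth in $\eta$. All $Y_{j1}$ thus depend only on the five numbers $a_1,a_2,b_1,b_2,d_1+d_2$. By continuity, the rank for $k=1$ is at most five everywhere, so $\kappa=2$. ∎

## IV. ILLUSTRATIONS

### A. An Uninformative Rest

Take the slow branch used in [1], with $R_1=4.2$ mΩ and $C_1=17111$ F, and interrupt a 20 A discharge once. Now halve $R_1$, double $C_1$, and keep the branch voltage at the start of the rest. Replace the OCV by

$$
f(r)-0.042\big(1-e^{-(r-q_1)/r_0}\big)\ \text{V},\qquad r_0=20R_1C_1\approx1437\ \text{C},
$$

which is still decreasing. By (4), the two batteries produce the same voltage, however long the rest. If the discharge resumes at any other nonzero level, Theorem 1 separates them.

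### B. All Step Currents for $n=2$

Theorems 3 and 4 give the following table. All rows but the first concern currents of one sign.

| Current | Index $\kappa$ |
|---|---|
| Both signs, or at least two rests | $0$ |
| One rest between different levels, with $M=0$, $1$, $\ge2$ | $3$, $2$, $1$ |
| Any other single rest, with $M=0$, $1$, $\ge2$ | $\infty$, $2$, $1$ |
| No rest, with $J=0$, $1$, $2$ | $\infty$, $6$, $3$ |
| No rest, with $3\le J\le5$ | $2$ |
| No rest, with $J\ge6$ | $1$ (geometric staircase: $2$) |

For example, any three-stage constant-current charge identifies every second-order battery with a $C^8$ OCV map. For analytic OCV maps, its optimal error near almost every parameter vector has order $\bar w\log^3(1/\bar w)$. Appending one rest improves this to $\bar w\log(1/\bar w)$, and a second rest, placed before the charge, improves it to $\bar w$.

## V. CONCLUSION

For a Thévenin battery with constant parameters and an unknown $C^{4n}$ OCV map, we classified the step currents that give exact identification. We also found the optimal noise rate near almost every parameter vector. Two jumps give uniqueness, except in the pattern $(I,0,I)$, whereas a linear noise gain requires two rests or a change of sign.

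The rates are asymptotic, and we have not quantified their constants, which depend on the current and the battery. The estimators that attain them solve a nonconvex feasibility problem. Efficient algorithms, sampled records, and the exceptional rest-free currents for $n\ge3$ remain to be studied.
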